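# Causal relations from conditional independence: a proof by deleting arrows

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes gave three rules that turn conditional (in)dependencies into causal statements, valid in any experimental context. We prove these rules in full, starting from the definition of *d*-separation. The proof replaces an unblocked path by a connected subgraph whose sinks are conditioning nodes. Such a subgraph can be thinned to a tree, because every cycle has a fork, and deleting one arrow of a fork creates no sink. Each rule then takes a few sentences. The rerouting of paths in earlier arguments is not needed, and neither are the case distinctions that come with it.

## 1 Introduction

Experiments on the same causal system can show different dependencies, so combining them requires inferences that hold in every context. Theorem 1 of Claassen and Heskes [1], the main result behind their MCI-algorithm, supplies three. A node in a minimal separating set causes one of the separated nodes. A node that destroys an independence causes none of the nodes involved in it. A separating set meets every causal path between the separated nodes. The proof is outlined in [1], which refers to [2] for details.

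The graphical content of these rules has a longer history. Acid and de Campos [3, Prop. 2] proved the first; see also Tian et al. [4]. Variants of the first two appear in [5, 6], and Meek and Sadeghi [7] recently treated general mixed graphs. Short derivations are possible from the moralization theorem of Lauritzen et al. [8], or from the equivalence of connecting paths and connecting walks [9, 10]. In both cases the work moves into the quoted result, where a path must be cut, rejoined and checked again.

We avoid that step by working with subgraphs. Our criterion is a reformulation of Darwiche's pruning test [11, Thm. 4.1], which is the closest earlier result; Fritz and Klingler [12] give a related test for string diagrams. Tree-shaped subgraphs that carry a *d*-connection are familiar from the completeness proofs of Geiger and Pearl [13] and Meek [14]. Our contribution is to prove the criterion by deleting arrows at forks, an argument we have not seen used for this purpose, and to read the three rules from it. None of the cited results is assumed.

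Sections 2 and 3 fix the terminology and the setting, and section 4 states the theorem. Section 5 introduces the only lemma. Section 6 compares the proof with earlier ones. Complete proofs are in the appendix.

## 2 Graphical terminology

All graphs are finite. Let $\mathcal G$ be a directed acyclic graph (DAG). The words *path*, *cycle*, *connected* and *tree* ignore the directions of the arrows, and a path has distinct nodes. A subgraph need not be induced.

We write $X\Rightarrow Y$ if there is a directed path from $X$ to $Y$. The set $An(\mathbf S)$ of *ancestors* of $\mathbf S$ consists of $\mathbf S$ and all nodes with a directed path to $\mathbf S$. A *sink* of a subgraph $\mathcal H$ is a node of $\mathcal H$ with no outgoing arrow in $\mathcal H$. Following arrows of $\mathcal H$ from any of its nodes leads to a sink, possibly in zero steps.

An interior node of a path is a *collider* if both of its arrows on the path point into it, and a *noncollider* otherwise. Let $X$ and $Y$ be distinct nodes outside $\mathbf S$. A path between them is *unblocked* given $\mathbf S$ if its colliders are in $An(\mathbf S)$ and its noncolliders are outside $\mathbf S$. If there is such a path, $X$ and $Y$ are *d-connected* given $\mathbf S$, written $X\not\perp\!\!\!\perp Y\mid\mathbf S$. Otherwise they are *d-separated*, written $X\perp\!\!\!\perp Y\mid\mathbf S$.

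**Definition 1.** The relation $X\perp\!\!\!\perp Y\mid\mathbf Z$ is *minimal*, written $[X\perp\!\!\!\perp Y\mid\mathbf Z]$, if it holds for $\mathbf Z$ and for no proper subset of $\mathbf Z$.

## 3 Systems and experiments

The setting is that of [1]. The system under study is a causal DAG $\mathcal G_C$, some of whose nodes may be hidden.

**Definition 2.** An *experiment* is a DAG $\mathcal G_T$ obtained from $\mathcal G_C$ by adding unobserved *context nodes*, together with arrows from these nodes into $\mathcal G_C$.

As in [1], we assume the causal Markov condition, faithfulness and no selection bias. Conditional independence in an experiment is then the same as *d*-separation in $\mathcal G_T$.

No arrow enters a context node, so a directed path that starts in $\mathcal G_C$ stays there. For nodes of the system, $X\Rightarrow Y$ therefore means the same in $\mathcal G_C$ as in $\mathcal G_T$. This lets us work in the single DAG $\mathcal G=\mathcal G_T$.

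## 4 Causal rules in any context

**Theorem 1** (Claassen and Heskes [1]). Let $X$, $Y$ and $W$ be distinct nodes of the system, and let $\mathbf Z$ be a possibly empty set of other nodes of the system. In every experiment:

1. If $[X\perp\!\!\!\perp Y\mid\mathbf Z]$, then each $Z\in\mathbf Z$ satisfies $Z\Rightarrow X$ or $Z\Rightarrow Y$ in $\mathcal G_C$.
2. If $X\perp\!\!\!\perp Y\mid\mathbf Z$ and $X\not\perp\!\!\!\perp Y\mid\mathbf Z\cup\{W\}$, then $\mathcal G_C$ has no directed path from $W$ to $\{X,Y\}\cup\mathbf Z$.
3. If $X\perp\!\!\!\perp Y\mid\mathbf Z$, then every directed path in $\mathcal G_C$ from $X$ to $Y$, or from $Y$ to $X$, meets $\mathbf Z$.

The node $W$ is needed only in rule (2). The rules also hold when $X$ and $Y$ are sets, as shown at the end of the appendix.

All three conclusions concern $\mathcal G_C$ alone, so they can be combined across experiments. If one experiment shows $[X\perp\!\!\!\perp Y\mid\mathbf Z]$ and another excludes $Z\Rightarrow X$ for some $Z\in\mathbf Z$, then $Z\Rightarrow Y$. This is the inference step stated as Lemma 1 in [1].

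## 5 From paths to subgraphs

Fix distinct nodes $X$ and $Y$ outside a set $\mathbf S$.

**Definition 3.** An *$\mathbf S$-witness* is a connected subgraph $\mathcal H$ of $\mathcal G$ that contains $X$ and $Y$, such that every other node $V$ of $\mathcal H$ satisfies
$$V\text{ is a sink of }\mathcal H\iff V\in\mathbf S .$$

A witness need not contain all of $\mathbf S$.

**Lemma 1.** $X\not\perp\!\!\!\perp Y\mid\mathbf S$ if and only if there is an $\mathbf S$-witness.

The reason is that a witness with the fewest arrows is a tree, and the path from $X$ to $Y$ in that tree is unblocked.

Each rule now expresses one property of witnesses. Rule (1) holds because a witness lies among the ancestors of its sinks. Rule (2) holds because attaching a directed path at a sink $W$ makes conditioning on $W$ unnecessary. Rule (3) holds because a directed path between $X$ and $Y$ that avoids $\mathbf Z$ is already a witness.

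For an illustration, take the path
$$X\leftarrow A\to W\leftarrow B\to D\to Y,$$
which is unblocked given $\{W\}$, and suppose the graph also contains $W\to D\to X$. Replacing the part between $X$ and $W$ by this directed path visits $D$ twice, so the result is not a path and has to be repaired. The union of the two paths, however, is a $\varnothing$-witness as it stands. Deleting the fork arrows $B\to W$ and $A\to X$ leaves a tree, in which $X$ and $Y$ are joined by $X\leftarrow D\to Y$.

## 6 Comparison with earlier proofs

We compare whole arguments, counted from the path definition of *d*-separation used in [1].

Rule (3) is immediate in any approach. For rule (1), the outline in [1] follows a chain of nodes that block some paths and unblock others. A shorter argument is known: restrict $\mathbf Z$ to $An(\{X,Y\})$, as in [3, 4], and use that an unblocked path stays among the ancestors of its endpoints and the conditioning set [15, Lemma 3.13]. Our proof of rule (1) is this argument applied to witnesses, and we claim no gain there.

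The gain is in rule (2), where a new unblocked path has to be produced. The known routes do this as follows.

- **Directly, as in [1, 6].** One treats a directed path from $W$ to $\mathbf Z$ separately from one to $X$ or $Y$. In the latter case one joins it to part of the old path. A full proof must choose the junction so that no node repeats, and then check the new path.
- **By moralization [8].** The rule follows at once from the theorem. The usual proof of that theorem, however, performs the same rerouting at one collider after another.
- **By walks [9, 10].** Repeated nodes are allowed, but the two cases remain. One must also turn the final walk into a path, by cutting out loops and checking the junctions.

Our proof treats all targets in $\{X,Y\}\cup\mathbf Z$ alike, by taking a union of two subgraphs. It never asks where two paths meet or in what order their nodes occur. All of that is replaced by one fact: a node with two outgoing arrows can lose one without becoming a sink.

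Lemma 1 also yields the harder direction of each of these tools. The arrows of a connecting walk, whose interior nodes are colliders exactly when they lie in $\mathbf S$, form an $\mathbf S$-witness. Next, restrict $\mathcal G$ to $An(\{X,Y\}\cup\mathbf S)$ and delete the arrows out of $\mathbf S$. A component of this pruned graph that contains $X$ and $Y$ is a witness, which gives Darwiche's test. Finally, a path from $X$ to $Y$ that avoids $\mathbf S$ in the moral graph of that ancestral set stays in one component of the pruned graph, since each of its edges comes from one or two arrows with tails outside $\mathbf S$.

## 7 Conclusion

The three rules of Claassen and Heskes follow from one elementary lemma, which describes *d*-connection by connectedness and sinks alone. Both properties are easy to track when subgraphs are united. The same description may therefore shorten other arguments that join unblocked paths together.

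## Appendix - proofs

**Lemma 1**

'$\Rightarrow$' Take a path between $X$ and $Y$ that is unblocked given $\mathbf S$. At each collider attach a shortest directed path to $\mathbf S$, possibly of length zero. The union is connected, and none of its arrows leaves a node of $\mathbf S$. Each of its nodes outside $\{X,Y\}\cup\mathbf S$ is a noncollider of the original path or a nonfinal node of an attached path, so it has an outgoing arrow. Hence the union is an $\mathbf S$-witness.

'$\Leftarrow$' Take an $\mathbf S$-witness $\mathcal H$ with the fewest arrows. Since $\mathcal G$ has no directed cycle, any cycle in $\mathcal H$ has a *fork*: a node whose two arrows on the cycle both point away from it. Deleting one of these arrows would keep $\mathcal H$ connected and leave its sinks unchanged, contrary to minimality. So $\mathcal H$ is a tree.

Let $\pi$ be the path from $X$ to $Y$ in $\mathcal H$. Its noncolliders are not sinks, so they are outside $\mathbf S$. From a collider $C$ of $\pi$, follow arrows of $\mathcal H$ to a sink. This sink is neither $X$ nor $Y$, because the only paths in the tree from $C$ to these nodes run along $\pi$ and start against an arrow. So the sink is in $\mathbf S$, and $C\in An(\mathbf S)$. Thus $\pi$ is unblocked. $\square$

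**Theorem 1**

Each rule assumes $X\perp\!\!\!\perp Y\mid\mathbf Z$, so by Lemma 1 there is no $\mathbf Z$-witness. We show that a failure of the rule would produce one.

(1) Let $\mathbf A=An(\{X,Y\})$ and $\mathbf S=\mathbf Z\cap\mathbf A$. If $\mathbf S\ne\mathbf Z$, then minimality and Lemma 1 give an $\mathbf S$-witness. Its sinks lie in $\mathbf A$, and hence so do all its nodes. Since $\mathbf S$ and $\mathbf Z$ agree on $\mathbf A$, it is a $\mathbf Z$-witness.

(2) Lemma 1 gives a $(\mathbf Z\cup\{W\})$-witness. It contains $W$, since otherwise it would be a $\mathbf Z$-witness. If $W$ has a directed path to $\{X,Y\}\cup\mathbf Z$, add a shortest one. The union is connected, and still no arrow leaves a node of $\mathbf Z$. Each of its nodes outside $\{X,Y\}\cup\mathbf Z$, now including $W$, has an outgoing arrow. So it is a $\mathbf Z$-witness.

(3) A directed path between $X$ and $Y$ that avoids $\mathbf Z$ is a $\mathbf Z$-witness. $\square$

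**Sets of nodes**

Disjoint sets $\mathbf X$ and $\mathbf Y$ are *d*-separated when each pair $X\in\mathbf X$, $Y\in\mathbf Y$ is, so rule (3) applies pair by pair.

For rules (1) and (2) we use dummy nodes, a standard device (compare [3, §4.2]). Add a new node $X^*$ whose parents are $\mathbf X$, and a new node $Y^*$ whose parents are $\mathbf Y$. The paths from $X^*$ to $Y^*$ are the paths from $\mathbf X$ to $\mathbf Y$ extended at both ends, and the old endpoints become noncolliders. Ancestry among the old nodes is unchanged. Thus a set of old nodes outside $\mathbf X\cup\mathbf Y$ separates $X^*$ from $Y^*$ exactly when it separates $\mathbf X$ from $\mathbf Y$. An old node is an ancestor of $\{X^*,Y^*\}$ exactly when it is an ancestor of $\mathbf X\cup\mathbf Y$. The proof above holds in any DAG, so applying it to $X^*$ and $Y^*$ gives both rules.

In rule (2), $W$ is a single node, as it is in [1]. If a set $\mathbf W$ creates the dependence, adding its members one at a time shows that at least one satisfies the conclusion. If $\mathbf W$ is minimal, every member does, since any member can be added last. Minimality cannot be dropped here, as $W_2\to X\to W_1\leftarrow Y$ with $\mathbf Z=\varnothing$ shows. $\square$

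## References

[1] T. Claassen and T. Heskes, "Causal discovery in multiple models from different experiments," in *Advances in Neural Information Processing Systems 23*, 2010.

[2] T. Claassen and T. Heskes, "Learning causal network structure from multiple (in)dependence models," in *Proceedings of the Fifth European Workshop on Probabilistic Graphical Models*, 2010.

[3] S. Acid and L. M. de Campos, "An algorithm for finding minimum d-separating sets in belief networks," in *UAI*, 1996. arXiv:1302.3549.

[4] J. Tian, A. Paz, and J. Pearl, "Finding minimal d-separators," Technical Report R-254, UCLA, 1998.

[5] P. Spirtes, C. Meek, and T. Richardson, "An algorithm for causal inference in the presence of latent variables and selection bias," in *Computation, Causation, and Discovery*, pp. 211–252, 1999.

[6] T. Claassen and T. Heskes, "A logical characterization of constraint-based causal discovery," in *UAI*, 2011. arXiv:1202.3711.

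[7] C. Meek and K. Sadeghi, "Characterizing and identifying separable graphical models," arXiv:2607.01057, 2026.

[8] S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, pp. 491–505, 1990.

[9] R. Shachter, "Bayes-Ball: the rational pastime," in *UAI*, 1998. arXiv:1301.7412.

[10] B. van der Zander, M. Liśkiewicz, and J. Textor, "Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework," *Artificial Intelligence*, vol. 270, pp. 1–40, 2019.

[11] A. Darwiche, *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[12] T. Fritz and A. Klingler, "The d-separation criterion in categorical probability," arXiv:2207.05740, 2022.

[13] D. Geiger and J. Pearl, "On the logic of causal models," in *UAI*, 1988. arXiv:1304.2355.

[14] C. Meek, "Strong completeness and faithfulness in Bayesian networks," in *UAI*, 1995.

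[15] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Annals of Statistics*, vol. 30, no. 4, pp. 962–1030, 2002.
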